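# Concave Mirsky Inequality with a Different Function for Each Singular Value

Claude

*Autonomous unpublished manuscript*

**Abstract**

We extend the concave Mirsky inequality by letting the $i$th singular value be transformed by its own function $f_i$, provided that $f_1\ge\cdots\ge f_n$ are nonnegative, concave, and zero at the origin. Under these assumptions, the transformed singular values of $X$, $Y$, and $X-Y$ are even the singular values of two complex matrices and of their difference. For arbitrary locally absolutely continuous functions, we prove a Mirsky inequality whose right-hand side involves a rearrangement of their derivatives. We close with a null space characterization of stable low-rank recovery for ordered concave penalties.

*Key words and phrases:* Mirsky inequality, singular values, Horn's problem, Littlewood–Richardson coefficients, sorted concave penalties, low-rank recovery

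*AMS classification:* 15A18, 15A42, 05E10, 90C26.

Guarantees for low-rank recovery often rest on a comparison between the singular values of two matrices and those of their difference. For the nuclear norm, this comparison is Mirsky's inequality [17]. A version for $q$th powers, $0<q<1$, was conjectured in [18], and a version for concave functions was conjectured by W. Miao [2, Conjecture 6]. Both are now known. Write $n:=\min\{n_1,n_2\}$ and let $\sigma_1(M)\ge\cdots\ge\sigma_n(M)$ be the singular values of $M\in\mathbb C^{n_1\times n_2}$. If $f:\mathbb R_+\to\mathbb R_+$ is concave with $f(0)=0$, then

$$
\sum_{i\in I}|f(\sigma_i(X))-f(\sigma_i(Y))|\le\sum_{i=1}^{|I|}f(\sigma_i(X-Y))\qquad\text{for all }I\subset\{1,\dots,n\}.\tag{1}
$$

This is due to Audenaert [1]. Foucart [7] found a short proof for the complete sum, pointed out gaps in two earlier published arguments, and drew the consequences for low-rank recovery. Related results are Rotfel'd's triangle inequality for $\sum_i f(\sigma_i(\cdot))$ [20] and the $f$-versions of the Horn inequalities without minus signs. The latter follow from the Bourin–Uchiyama inequality [5], as observed in [21]; see [22] for recent results of this kind.

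All these results apply one function to every singular value. Decreasing weights can be inserted in (1) by Abel summation, but this does not let the shape of the function change with the index, as it does in the sorted concave penalties of Feng and Zhang [6]. We show that a pointwise ordering of the functions is enough. Call $(f_1,\dots,f_n)$ an *ordered concave family* if each $f_i:\mathbb R_+\to\mathbb R_+$ is concave with $f_i(0)=0$ and if $f_1\ge\cdots\ge f_n$ pointwise. Such functions are automatically nondecreasing. Examples are $\min\{t,d_i\}$ and $f(d_it)$, with $d_1\ge\cdots\ge d_n\ge0$ and $f$ as in (1).

**Theorem 1.** Let $(f_1,\dots,f_n)$ be an ordered concave family. For $X,Y\in\mathbb C^{n_1\times n_2}$, set
$$
x_i:=f_i(\sigma_i(X)),\qquad y_i:=f_i(\sigma_i(Y)),\qquad z_i:=f_i(\sigma_i(X-Y)).
$$
Then
$$
\sum_{i=1}^n\max\{|x_i-y_i|,\;2z_i-x_i-y_i\}\le\sum_{i=1}^n z_i.\tag{2}
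$$
Moreover, there exist $X',Y'\in\mathbb C^{n_1\times n_2}$ such that
$$
\sigma_i(X')=x_i,\qquad\sigma_i(Y')=y_i,\qquad\sigma_i(X'-Y')=z_i\qquad\text{for all }i.\tag{3}
$$

By (3), every inequality valid for the singular values of two complex matrices and their difference remains valid after the $f_i$ are applied. In particular, Mirsky's inequality for $X'$ and $Y'$ gives
$$
\sum_{i\in I}|f_i(\sigma_i(X))-f_i(\sigma_i(Y))|\le\sum_{i=1}^{|I|}f_i(\sigma_i(X-Y))\qquad\text{for all }I\subset\{1,\dots,n\}.\tag{4}
$$
The ordering of the functions is necessary for (3), as one sees by taking all singular values of $X$ equal.

Even for the complete sum, (4) is not a formal consequence of (1). Indeed, substitute $(3,1,1)$, $(1,0,0)$, and $(2,2,0)$ for the singular values of $X$, $Y$, and $X-Y$. These numbers satisfy (1) for every $f$ and every $I$. With $f_1(t)=t$ and $f_2(t)=f_3(t)=\min\{1,t\}$, however, the two sides of (4) equal $4$ and $3$.

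The proof relies on four known results, which we now state. Let $\Delta_n:=\{a\in\mathbb R^n:a_1\ge\cdots\ge a_n\ge0\}$ and
$$
\Sigma_n:=\{(\sigma(A_1),\sigma(A_2),\sigma(A_3)):A_k\in\mathbb C^{n\times n},\ A_1+A_2+A_3=0\}\subset\Delta_n^3 .
$$
Elements of $\Delta_n^3$ are written $p=(p^1,p^2,p^3)$. We denote Schur functions by $s_\lambda$, Littlewood–Richardson coefficients by $c^\nu_{\lambda,\mu}$, and Newell–Littlewood numbers by
$$
N_{\lambda,\mu,\nu}:=\sum_{\alpha,\beta,\gamma}c^\lambda_{\alpha,\beta}\,c^\mu_{\beta,\gamma}\,c^\nu_{\gamma,\alpha}=\sum_\beta\langle s_{\lambda/\beta}s_{\mu/\beta},s_\nu\rangle .
$$

**(A)** The triples of nonincreasing spectra of Hermitian $n\times n$ matrices $P$, $Q$, $P+Q$ form a rational polyhedral convex cone $\mathcal H_n$. A triple $(\lambda,\mu,\nu)$ of partitions with at most $n$ parts lies in $\mathcal H_n$ if and only if $c^\nu_{\lambda,\mu}>0$. This is due to Klyachko and to Knutson and Tao, see [9].

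**(B)** The set $\Sigma_n$ is a rational polyhedral convex cone. A rational point of $\Delta_n^3$ lies in $\Sigma_n$ if and only if it has a positive integer multiple $(\lambda,\mu,\nu)$, made of partitions, with $N_{\lambda,\mu,\nu}>0$. This combines [9, Theorem 15], [3, Theorem 1(a)], and [11, Proposition 3.1].

**(C)** The cone $\Sigma_n$ is cut out of $\Delta_n^3$ by finitely many inequalities
$$
L(p):=\sum_{k=1}^3\sum_{u=1}^r\varepsilon_{k,u}\,p^k_{i_{k,u}}\le0,\qquad 1\le i_{k,1}<\cdots<i_{k,r}\le n,\quad\varepsilon_{k,u}=\pm1,\tag{5}
$$
each of which has the following property. Set $m:=n-r$ and $\tau_{k,u}:=i_{k,u}-u$. Let $\pi_k^\pm$ be the partition whose parts are $m\pm\varepsilon_{k,u}(m-\tau_{k,u})$, $1\le u\le r$. Let $\omega_k^\pm$ be the self-conjugate partition whose diagonal hook lengths are the numbers $2(r-u)+1$ with $\varepsilon_{k,u}=\pm1$. Then
$$
c^{\pi_3^-}_{\pi_1^+,\pi_2^+}=1\qquad\text{and}\qquad c^{\omega_3^-}_{\omega_1^+,\omega_2^+}=1.\tag{6}
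$$
In view of (B), this is [11, Theorem 1.2], which builds on [19]. In the notation of [11, Section 3.2], $\pi_k^-$ and $\omega_k^-$ are the partitions $\tau^0$ and $\tau^2$, while $\pi_k^+$ and $\omega_k^+$ are their complements.

**(D)** Let $\vee$ and $\wedge$ denote entrywise maximum and minimum. For partitions with $\beta\subset\lambda\wedge\mu$, the difference $s_{(\lambda\vee\mu)/\beta}\,s_{(\lambda\wedge\mu)/\beta}-s_{\lambda/\beta}\,s_{\mu/\beta}$ is a nonnegative combination of Schur functions. This is due to Lam, Postnikov, and Pylyavskyy [16]. As noted in [12], it gives $N_{\lambda\vee\mu,\lambda\wedge\mu,\nu}\ge N_{\lambda,\mu,\nu}$.

Rational points are dense in a rational polyhedral cone, so (A) and (B) imply that, for $\alpha,\beta,\gamma\in\Delta_n$,
$$
(\alpha,\beta,p^1),\ (\beta,\gamma,p^2),\ (\gamma,\alpha,p^3)\in\mathcal H_n\quad\Longrightarrow\quad p\in\Sigma_n.\tag{7}
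$$

*Proof of Theorem 1.* We first make two reductions. Padding $X$ and $Y$ with zeros to square matrices of size $n':=\max\{n_1,n_2\}$ yields a point of the face of $\Sigma_{n'}$ on which the last $n'-n$ entries of each vector vanish. Rational points are dense in this face, and the criterion in (B) does not involve the dimension. Hence $(\sigma(X),\sigma(Y),\sigma(X-Y))\in\Sigma_n$. Since $n\times n$ matrices can in turn be padded to size $n_1\times n_2$, it suffices to work with points of $\Sigma_n$.

Next, we may assume that the $f_i$ are continuous. To see this, interpolate them linearly at $0$ and at all the singular values involved, and extend them as constants beyond the last node. The result is again an ordered concave family.

For $a\in\Delta_n$, set $F(a):=(f_i(a_i))_{i=1}^n\in\Delta_n$ and $\Phi(a):=\sum_if_i(a_i)$. We let $F$ act on each vector of a triple. Step 1 proves (2). Step 2 shows that each form $L$ in (C) is a sum of scalar triangle expressions in which the positive term carries the largest index. Step 3 combines these two facts to prove $F(\Sigma_n)\subset\Sigma_n$, which is (3).

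*Step 1a:* We show that
$$
\Phi(p^3)\le\Phi(p^1)+\Phi(p^2)\qquad\text{for all }p\in\Sigma_n.\tag{8}
$$
By continuity and (B), after rescaling the variable of the $f_i$, we may assume that $p=(\lambda,\mu,\nu)$ consists of partitions with $N_{\lambda,\mu,\nu}>0$. Then $c^\nu_{\gamma,\alpha}>0$ for some $\alpha\subset\lambda$ and $\gamma\subset\mu$. A Littlewood–Richardson tableau of shape $\nu/\gamma$ and content $\alpha$ builds $\nu$ from $\gamma$ by adding, for $j=1,\dots,n$, a horizontal strip of $\alpha_j$ cells contained in the rows $j,\dots,n$.

Let $\kappa'/\kappa$ be the $j$th strip, and let $t_i:=\sum_{l\ge i}(\kappa'_l-\kappa_l)$, so that $t_j=\alpha_j$ and $t_{n+1}=0$. The inequalities $\kappa'_{l+1}\le\kappa_l$ give $t_{i+1}\le\kappa_i$. Also, $\kappa_i'-\kappa_i=t_i-t_{i+1}$. Using concavity and then the ordering, with $f_{n+1}:=0$, we get
$$
f_i(\kappa'_i)-f_i(\kappa_i)\le f_i(t_i)-f_i(t_{i+1})\le f_i(t_i)-f_{i+1}(t_{i+1}).
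$$
Summing over $i\ge j$ yields $\Phi(\kappa')-\Phi(\kappa)\le f_j(\alpha_j)$. Summing over $j$ yields $\Phi(\nu)\le\Phi(\alpha)+\Phi(\gamma)\le\Phi(\lambda)+\Phi(\mu)$.

*Step 1b:* By (B), (D), and continuity, $p\in\Sigma_n$ implies $(p^1\vee p^2,p^1\wedge p^2,p^3)\in\Sigma_n$. The cone $\Sigma_n$ is also invariant under permutations of the three vectors. Three such exchanges sort all the triples $(p^1_i,p^2_i,p^3_i)$ simultaneously, so the entrywise minimum, median, and maximum of $p^1,p^2,p^3$ form a point of $\Sigma_n$. Applying (8) to this point and recalling that the $f_i$ are nondecreasing, we obtain
$$
\sum_{i=1}^n\Big[2\max_kf_i(p^k_i)-\sum_{k=1}^3f_i(p^k_i)\Big]\le0\qquad\text{for all }p\in\Sigma_n.\tag{9}
$$
This is (2), and it is now available in every dimension.

*Step 2a:* Fix a form $L$ from (C). We show that, for each $u$, exactly one of $\varepsilon_{1,u},\varepsilon_{2,u},\varepsilon_{3,u}$ equals $+1$. The argument uses the characters that split on the alternating group, a device employed for Kronecker products in [4].

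For a self-conjugate partition $\lambda$, the irreducible representation $\rho_\lambda$ of the symmetric group admits an involution $J_\lambda$ with $J_\lambda\rho_\lambda(g)=\operatorname{sgn}(g)\rho_\lambda(g)J_\lambda$. By a theorem of Frobenius [10, Proposition 5.3], the function $\delta_\lambda(g):=\operatorname{tr}(J_\lambda\rho_\lambda(g))$ vanishes unless the cycle lengths of $g$ are the diagonal hook lengths of $\lambda$. (For $|\lambda|\le1$, take $J_\lambda=1$.)

Let $(\lambda,\mu,\nu):=(\omega_1^+,\omega_2^+,\omega_3^-)$ and $G:=\mathfrak S_{|\lambda|}\times\mathfrak S_{|\mu|}\subset\mathfrak S_{|\nu|}$. Consider the space of linear maps $\phi$ from the space of $\rho_\lambda\otimes\rho_\mu$ to that of $\rho_\nu$. The involution $\phi\mapsto J_\nu\phi(J_\lambda\otimes J_\mu)$ commutes with the action of $G$. By (6), the $G$-invariant maps form a line, so the trace of the involution on this line is
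$$
\pm1=\frac1{|G|}\sum_{g=(g_1,g_2)\in G}\delta_\nu(g)\,\delta_\lambda(g_1^{-1})\,\delta_\mu(g_2^{-1}).
$$
Some term is therefore nonzero. Thus the diagonal hook lengths of $\nu$, which are distinct, are those of $\lambda$ together with those of $\mu$. In other words, $\{u:\varepsilon_{3,u}=-1\}$ is the disjoint union of $\{u:\varepsilon_{1,u}=1\}$ and $\{u:\varepsilon_{2,u}=1\}$, as claimed. We let $k(u)$ denote the index with $\varepsilon_{k(u),u}=1$.

*Step 2b:* We now show that
$$
i_{k(u),u}=\max_k i_{k,u}\qquad\text{for all }u.\tag{10}
$$
The idea is that the index data $\tau_{k,u}$ themselves form a point of $\Sigma_r$. The limiting argument below is a matrix counterpart of King's formula for six-fold Newell–Littlewood numbers, which is used in [11].

By (6) and (A), there are Hermitian $r\times r$ matrices $H_1,H_2,H_3$ with eigenvalues $\varepsilon_{k,u}(m-\tau_{k,u})$ and with sum $-m\,\mathrm{Id}$. By Step 2a, the matrices $\operatorname{diag}(\varepsilon_{k,1},\dots,\varepsilon_{k,r})$ have sum $-\mathrm{Id}$. Ordered spectra can be added because $\mathcal H_r$ is a convex cone, and $0\le\tau_{k,u}\le m$. Hence, for every $M\ge m$, there are Hermitian matrices with eigenvalues $\varepsilon_{k,u}(M-\tau_{k,u})$ and with sum $-M\,\mathrm{Id}$. Write them as
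$$
M(2P_k-\mathrm{Id})-U_k+V_k .
$$
Here $P_k$ is the orthogonal projection onto the eigenvectors with $\varepsilon_{k,u}=1$. The matrices $U_k$ and $V_k$ are positive semidefinite and supported on the range and on the kernel of $P_k$, respectively, and $U_k+V_k$ has eigenvalues $\tau_{k,1},\dots,\tau_{k,r}$. The condition on the sum reads
$$
2M\Big(\sum_kP_k-\mathrm{Id}\Big)=\sum_k(U_k-V_k).\tag{11}
$$
The ranks of the $P_k$ add up to $r$, so taking traces gives
$$
\sum_{k,u}\varepsilon_{k,u}\tau_{k,u}=0.\tag{12}
$$

Now let $M\to\infty$. Juxtaposing orthonormal bases of the ranges of the $P_k$ produces a square matrix $Q$ with $QQ^*=\sum_kP_k=\mathrm{Id}+O(1/M)$. Therefore $Q^*Q=\mathrm{Id}+O(1/M)$, so $P_kP_l=O(1/M)$ for $k\ne l$. It follows that $P_kP_lP_k$ and $P_kU_lP_k$ are $O(1/M^2)$. Multiply (11) by $P_k$ on both sides and pass to the limit along a convergent subsequence. Keeping the same notation for the limits, we have $\sum_kP_k=\mathrm{Id}$ and $U_k=\sum_{l\ne k}P_kV_lP_k$. Since $V_k=V_k^{1/2}(\mathrm{Id}-P_k)V_k^{1/2}$, we deduce that
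$$
U_k+V_k=\sum_{l\ne k}G_{kl},\qquad\text{where}\quad G_{kl}:=P_kV_lP_k+V_k^{1/2}P_lV_k^{1/2}.
$$
The two summands of $G_{kl}$ have orthogonal supports. Its nonzero eigenvalues are thus those of $P_kV_lP_k$ together with those of $P_lV_kP_l$. In particular, the positive semidefinite matrices $G_{kl}$ and $G_{lk}$ have the same spectrum.

By (7), the three vectors $(\tau_{k,r},\dots,\tau_{k,1})$ form a point of $\Sigma_r$. Using (9) with all functions equal to the identity, and then (12), we find
$$
\sum_u\Big[2\max_k\tau_{k,u}-\sum_k\tau_{k,u}\Big]\le0=\sum_u\Big[2\tau_{k(u),u}-\sum_k\tau_{k,u}\Big].
$$
This forces $\tau_{k(u),u}=\max_k\tau_{k,u}$ for every $u$, which is (10).

*Step 3a:* Call $p\in\Delta_n^3$ *regular* if each $p^k$ has distinct positive entries. We show that, for every $L$ from (C) and every continuous ordered concave family,
$$
p\in\Sigma_n\text{ regular and }L(p)=0\quad\Longrightarrow\quad L(F(p))\le0.\tag{13}
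$$
We start with a first-order argument in the manner of Horn [13]. Choose $A_1+A_2+A_3=0$ with $\sigma(A_k)=p^k$. The function $L(\sigma(A_1),\sigma(A_2),\sigma(A_3))$ is smooth near this triple, and the triple maximizes it among those with zero sum. Its three partial gradients
$$
W_k=\sum_{u=1}^r\varepsilon_{k,u}\,v_{k,u}w_{k,u}^*
$$
therefore coincide. Here $v_{k,u}$ and $w_{k,u}$ are the left and right singular vectors of $A_k$ of index $i_{k,u}$. Consequently, the $r$-dimensional spaces $\operatorname{span}_u\{w_{k,u}\}$ and $\operatorname{span}_u\{v_{k,u}\}$ do not depend on $k$. Viewing the $A_k$ as maps from the first space to the second shows that the numbers $\bar p^k_u:=p^k_{i_{k,u}}$ form a point $\bar p\in\Sigma_r$.

Set $j_u:=i_{k(u),u}$. By (10), we have $j_1<\cdots<j_r$ and $f_{i_{k,u}}\ge f_{j_u}$. Hence
$$
L(F(p))\le\sum_{u=1}^r\Big[f_{j_u}(\bar p^{k(u)}_u)-\sum_{k\ne k(u)}f_{j_u}(\bar p^k_u)\Big]\le0,
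$$
where the last inequality follows from (9) applied to $\bar p$ and to the ordered concave family $(f_{j_1},\dots,f_{j_r})$.

*Step 3b:* The convex cone $\Sigma_n$ contains regular points, such as $(a,a,2a)$ with $a_1>\cdots>a_n>0$, so its regular points are dense in it. As $\Sigma_n$ is closed, it suffices to prove that $F(p)\in\Sigma_n$ for regular $p\in\Sigma_n$.

Suppose not, and let $s\in[0,1)$ be the largest number for which $q:=(1-s)p+sF(p)$ belongs to $\Sigma_n$. The point $q$ is regular. The whole segment lies in $\Delta_n^3$, so one of the finitely many forms in (C) satisfies
$$
L(q)=0<L(F(p)).\tag{14}
$$
The functions $h_i:=(1-s)\,\mathrm{id}+sf_i$ are concave increasing bijections of $\mathbb R_+$ with $h_i\ge h_{i+1}$. Their inverses are thus convex, with $h_i^{-1}\le h_{i+1}^{-1}$. Set $\tilde f_i:=f_i\circ h_i^{-1}$. If $s=0$, then $\tilde f_i=f_i$. If $s>0$, then
$$
\tilde f_i=\frac{\mathrm{id}-(1-s)h_i^{-1}}{s}.
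$$
In both cases, $(\tilde f_1,\dots,\tilde f_n)$ is a continuous ordered concave family, and it maps $q$ to $F(p)$. Applying (13) to this family and to $q$ gives $L(F(p))\le0$, contradicting (14). This proves (3). $\square$

Step 1b used only (8) and the monotonicity of the $f_i$. It therefore also shows that, for any nondecreasing functions $f_i$, concave and ordered or not, (2) holds for all $X,Y$ exactly when $\sum_if_i(\sigma_i(\cdot))$ obeys the triangle inequality.

Our second result drops concavity, monotonicity, and ordering, at the price of modifying the right-hand side. For a measurable $\phi\ge0$ on $\mathbb R_+$, let $\phi^*(s):=\inf\{\theta\ge0:\operatorname{meas}\{\phi>\theta\}\le s\}$ be its nonincreasing rearrangement.

**Theorem 2.** Let $g_1,\dots,g_n:\mathbb R_+\to\mathbb R$ be locally absolutely continuous, and define
$$
g_j^\sharp(t):=\int_0^t\ \min_{\substack{I\subset\{1,\dots,n\}\\|I|=n-j+1}}\Big(\max_{i\in I}|g_i'|\Big)^*(s)\,ds\ \in[0,\infty].
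$$
Then, for all $X,Y\in\mathbb C^{n_1\times n_2}$,
$$
\sum_{i=1}^n|g_i(\sigma_i(X))-g_i(\sigma_i(Y))|\le\sum_{j=1}^ng_j^\sharp(\sigma_j(X-Y)).\tag{15}
$$

If $g_i=f$ for $i\in I$ and $g_i=0$ otherwise, with $f$ continuous and as in (1), then (15) reduces to (1). More generally, $g_i=w_ig$ with weights $w_i\ge0$ in any order gives $g_j^\sharp(t)=w_j^\downarrow\int_0^t|g'|^*$, where $w_j^\downarrow$ is the $j$th largest weight. The case of a single function is closely related to the bound of Hundertmark and Simon [14] on the spectral shift function.

*Proof.* We reduce (15) to a count of cells, and then carry out the count with Young symmetrizers.

*Step 1:* Let $(\lambda,\mu,\nu):=(\sigma(X),\sigma(Y),\sigma(X-Y))\in\Sigma_n$, and let $K_i$ be the interval with endpoints $\lambda_i$ and $\mu_i$. It suffices to prove that, for measurable sets $E_1,\dots,E_n\subset\mathbb R_+$,
$$
\sum_{i=1}^n\operatorname{meas}(E_i\cap K_i)\le\sum_{j=1}^n\min\{\nu_j,d_j\},\qquad d_j:=\min_{|I|=n-j+1}\operatorname{meas}\Big(\bigcup_{i\in I}E_i\Big).\tag{16}
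$$
Indeed, take $E_i=\{|g_i'|>\theta\}$ and integrate over $\theta>0$. The left-hand side becomes $\sum_i\int_{K_i}|g_i'|$. The right-hand side becomes that of (15), because $\phi^*(s)>\theta$ is equivalent to $s<\operatorname{meas}\{\phi>\theta\}$.

In (16), we may intersect the $E_i$ with a bounded interval containing all the $K_i$. Both sides are then continuous in $(\lambda,\mu,\nu)$, and in the $E_i$ with respect to the measure of the symmetric difference. By approximation, scaling, (A), and (B), we may assume that $\lambda,\mu,\nu$ are partitions with $N_{\lambda,\mu,\nu}>0$ and that each $E_i$ is a finite union of intervals $[l-1,l]$ with $l\in\mathbb N$.

The left-hand side of (16) is now the size of the set $T$ of cells $(i,l)$ with $[l-1,l]\subset E_i\cap K_i$. This set lies in the symmetric difference of the diagrams $\lambda$ and $\mu$. For each $j$, it splits as $T'\sqcup T''$, with $T'$ contained in $j-1$ rows and $T''$ contained in $d_j$ columns.

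*Step 2:* Choose $\beta\subset\lambda\wedge\mu$ such that $s_\nu$ occurs in $s_{\lambda/\beta}s_{\mu/\beta}=s_S$, where $S$ is the skew diagram formed by placing $\lambda/\beta$ and $\mu/\beta$ in disjoint rows and columns. No row or column meets both $\lambda\setminus\mu$ and $\mu\setminus\lambda$. We may thus regard $T$ as a subset of $S$, with the same splitting property.

For $U\subset S$, let $R_U$ be the sum of the row-preserving permutations of $U$, and let $C_U$ be the signed sum of its column-preserving permutations. The left ideal generated by $C_SR_S$ in the group algebra has Frobenius characteristic $s_S$ [15], so $\rho_\nu(C_SR_S)\ne0$. Coset decompositions show that $C_SR_S$ has $C_TR_T$ as a middle factor. Hence $\rho_\kappa(C_TR_T)\ne0$ for some irreducible constituent $\rho_\kappa$ of the restriction of $\rho_\nu$ to the permutations of $T$. By the branching rule, $\kappa\subset\nu$ and $|\kappa|=|T|$.

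Fix $j$ and the corresponding splitting of $T$. The same factorization gives $\rho_\kappa(C_{T''}R_{T'})\ne0$. Since $T'$ and $T''$ are disjoint, $\rho_\kappa$ contains a nonzero vector that is fixed by the row group of $T'$ and alternating under the column group of $T''$. By Frobenius reciprocity, $s_\kappa$ occurs in a product of at most $j-1$ complete and at most $d_j$ elementary symmetric functions. Pieri's rules then give $\kappa_j\le d_j$. Therefore $|T|=\sum_j\kappa_j\le\sum_j\min\{\nu_j,d_j\}$, which is (16). $\square$

We finally return to low-rank recovery. Given an ordered concave family and $1\le r<n$, write
$$
\Phi(Z):=\sum_{i=1}^nf_i(\sigma_i(Z)),\qquad\Phi_{>r}(Z):=\sum_{i>r}f_i(\sigma_i(Z)),\qquad\Phi_{\le r}:=\Phi-\Phi_{>r}.
$$
With (4) in hand, the argument used for $\ell_1$-minimization in [8, Theorem 4.14] applies to this penalty.

**Theorem 3.** Let $(f_1,\dots,f_n)$ be an ordered concave family, let $\mathcal A:\mathbb C^{n_1\times n_2}\to\mathbb C^m$ be linear, and let $0\le\rho<1$. The estimate
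$$
\Phi(X-Z)\le\frac{1+\rho}{1-\rho}\big(\Phi(Z)-\Phi(X)+2\Phi_{>r}(X)\big)\tag{17}
$$
holds for all $X,Z$ with $\mathcal A(X)=\mathcal A(Z)$ if and only if
$$
\Phi_{\le r}(M)\le\rho\,\Phi_{>r}(M)\qquad\text{for all }M\in\ker\mathcal A.\tag{18}
$$
In that case, if $f_1\not\equiv0$, every $X$ of rank at most $r$ is the only minimizer of $\Phi(Z)$ subject to $\mathcal A(Z)=\mathcal A(X)$.

*Proof.* Let $M:=X-Z$. Applying (4) to $X$ and $M$ gives
$$
\Phi(Z)\ge\Phi_{\le r}(X)-\Phi_{\le r}(M)+\Phi_{>r}(M)-\Phi_{>r}(X).
$$
The bracket in (17) is thus at least $\Phi_{>r}(M)-\Phi_{\le r}(M)$, with equality when $Z=0$. The equivalence follows, because the inequality in (18) can be rewritten as $\Phi(M)\le\frac{1+\rho}{1-\rho}(\Phi_{>r}(M)-\Phi_{\le r}(M))$.

For the last assertion, let $X$ have rank at most $r$ and let $Z$ be feasible with $\Phi(Z)\le\Phi(X)$. Then (17) gives $\Phi(X-Z)=0$. Since $f_1$ is positive on $(0,\infty)$, we conclude that $Z=X$. $\square$

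Condition (18) can be inherited from the nuclear norm, by an adaptation of the argument of [7, Corollary 3].

**Corollary 4.** Suppose that (18) holds for the nuclear norm with constant $\rho_0$. If an ordered concave family satisfies $f_1\le Kf_n$ with $K\rho_0<1$, then (17) and (18) hold for this family with $\rho=K\rho_0$.

*Proof.* Let $M\in\ker\mathcal A\setminus\{0\}$. The hypothesis forces $s:=\sigma_r(M)>0$. By concavity and the ordering, $f_i(\sigma_i(M))\le\sigma_i(M)f_1(s)/s$ for $i\le r$, and $f_i(\sigma_i(M))\ge\sigma_i(M)f_n(s)/s$ for $i>r$. Hence
$$
\Phi_{\le r}(M)\le\frac{Kf_n(s)}s\sum_{i\le r}\sigma_i(M)\le K\rho_0\,\frac{f_n(s)}s\sum_{i>r}\sigma_i(M)\le K\rho_0\,\Phi_{>r}(M).\qquad\square
$$
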